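\documentclass[a4paper,12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,eurosym,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{\varepsilon}}
\newcommand{\hi}{\overline{\varepsilon}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}

\title{On the Choice of Prosumer Load Balancing in Renewable Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an incentive-based renewable energy community, storage can be scheduled in two stages: each prosumer uses its battery for its own load, and a manager then optimizes what is left from aggregated profiles. Zanvettor, Casini and Vicino solved the second stage in closed form. This paper asks how a prosumer that knows only its own profile should perform the first. We keep their model, with constant prices and unlimited batteries of equal efficiency. We assume that storing for one's own load is profitable and that the incentive is below the spread between purchase and selling prices. A rule is rated by the worst-case fraction of the centralized saving that it retains. We give explicit rules that are optimal among all local rules, including randomized ones, in two regimes: when the incentive is too low to pay for community storage, and under an explicit condition met by sufficiently efficient batteries. In the remaining cases, the loss is at most the optimal loss divided by the round-trip efficiency. With the prices and efficiency used by those authors, covering as much own load as possible cannot guarantee more than 47.7\% of the saving, whereas the optimal guarantee is 76.3\%.
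\end{abstract}

\section{Introduction}
In an incentive-based renewable energy community (REC), members keep their own meters, and the community is rewarded for the energy that some members inject while others withdraw. A prosumer battery can therefore serve its owner or increase this virtual self-consumption. The two uses compete. Energy stored for the owner is no longer injected, and the load it covers is no longer withdrawn, so the reward may be lost twice.

In \cite{ZCV24}, the conflict is settled by a priority. Prosumers first balance their own load. The REC manager then runs all batteries as a single one, through an explicit optimal schedule that needs only three aggregated profiles. The robustness of this schedule is studied in \cite{ZCV26}, and commands for the single units are derived in \cite{ZCV24b}. Simulations in \cite{Cap24} show that hierarchical control can outperform local self-consumption, while centralized and decentralized scheduling are analyzed as cooperative games in \cite{AT23}. To our knowledge, neither the worst-case cost of the balancing stage nor the best way of performing it has been determined.

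The closest mathematical results concern two-stage bipartite matching. Lee and Singla \cite{LS17} obtained the ratio $2/3$ for unweighted edges arriving in two batches. Feng, Niazadeh and Saberi \cite{FNS22} obtained the optimal ratio $3/4$ for vertex arrivals, and showed that it drops to $1/2$ with arbitrary edge weights. Both works rely on the matching skeleton of \cite{GKK12}. Requests that stay available at a decaying value are considered in \cite{Decay26}. From \cite{GKK12,LS17,FNS22} we borrow the skeleton, the idea of leaving the first stage incomplete, and the use of dual weights. Their ratios do not settle our problem, where the two stages pay different amounts, storage loses energy, and unused surplus can still be moved forward in time by the manager.

\subsection*{Contribution}
We consider the model of \cite{ZCV24} under the price assumptions \eqref{eq:ass}. Savings are measured from the bill with neither storage nor incentive. First, we compute the worst-case effect of covering as much own load as possible, and find the incentive above which this priority can exclude every optimal schedule. Second, we bound in closed form the guarantee of any rule that uses only the profile of its owner. Third, we construct rules that attain the bound in two regimes. One is $k\le\alpha$, where $k$ is the incentive and $\alpha$ is the storage threshold of \cite{ZCV24}. The other is given by condition \eqref{eq:cond}, which holds for the data of \cite{ZCV24} and, at any admissible prices, for efficient enough batteries. There, the rule combines the skeleton with charging as late as possible. Outside these regimes we do not obtain the exact optimal loss, but we locate it within a factor equal to the round-trip efficiency.

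\subsection*{Paper organization}
Section~\ref{sec:form} describes the two stages and states the problem. Section~\ref{sec:main} contains the bounds and the balancing rules. They are evaluated in Section~\ref{sec:num}, and Section~\ref{sec:concl} closes the paper.

\subsection*{Notation}
We write $[x]^+=\max\{x,0\}$, and $x(I)=\sum_{t\in I}x(t)$ for a set $I$ of periods. A tilde marks the quantities of a competing plan. Member and time indices are dropped when they are clear from the context.

\section{Problem Formulation}\label{sec:form}
Let $\cT=\{0,\dots,T-1\}$ be the horizon, $\cU$ the set of members, and $\cU_s\subseteq\cU$ the set of those owning a battery. The net profile $\rho_u(t)$ of member $u$ is its generation minus its load. Every battery has efficiency $0<\eta<1$, hence round-trip efficiency $\gamma=\eta^2$, and has no capacity or power limits. Define
\[
p_u(t)=[\rho_u(t)]^+,\qquad q_u(t)=[-\rho_u(t)]^+/\gamma .
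\]
Thus $p_u$ is the surplus, and $q_u$ is the deficit measured by the charge needed to cover it. We regard them as divisible amounts of \emph{surplus units} and \emph{deficit units}.

As in \cite{ZCV24}, a battery is charged only from the surplus of its owner:
\begin{gather*}
s_u(t+1)=s_u(t)+\eta e^c_u(t)-e^d_u(t)/\eta,\qquad s_u(0)=s_u(T)=0,\\
0\le e^c_u(t)\le p_u(t),\qquad 0\le e^d_u(t)\le \eta s_u(t).
\end{gather*}
Pairing charges and discharges in chronological order shows that a schedule is feasible if and only if there are \emph{transfers} $\phi(t,\tau)\ge0$, $t<\tau$, with
\[
e^c_u(t)=\sum_\tau\phi(t,\tau)\le p_u(t),\qquad e^d_u(\tau)=\gamma\sum_t\phi(t,\tau).
\]

Let $c^p$ and $c^s>0$ be the purchase and selling prices, and let $k$ be the incentive. The total injection and withdrawal are $M^\pm=\sum_u[\pm(\rho_u-e^c_u+e^d_u)]^+$, and the metered bill is
\[
J=\sum_{t\in\cT}\big(c^pM^-(t)-c^sM^+(t)-k\min\{M^+(t),M^-(t)\}\big).
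\]
Let $J^0=\sum_{u,t}(c^p\gamma q_u(t)-c^sp_u(t))$ be the bill with neither storage nor incentive. The \emph{centralized saving} is $V^*=J^0-\min J$, where the minimum is over all feasible schedules.

Throughout the paper we assume
\begin{equation}\label{eq:ass}
0<k<c^p-c^s,\qquad \gamma c^p>c^s .
\end{equation}
So, energy consumed behind the meter is worth more than shared energy, and storing for one's own load is profitable. Set
\[
\alpha=c^s\frac{1-\gamma}{\gamma},\quad b=\gamma c^p-c^s,\quad a=\gamma[k-\alpha]^+,\quad \delta=b-a,\quad K=(1+\gamma)k .
\]
A unit stored for the owner gains $b$, whereas a unit stored for the community gains at most $a$. The incentive that a surplus unit and a deficit unit can earn together is $K$. Note that $a\le\gamma k$, and that $\delta>0$ by \eqref{eq:ass}.

\subsection{Prosumer load balancing}
A \emph{plan} of $u\in\cU_s$ is a pair $x_u(t)=\sum_\tau\phi(t,\tau)$, $y_u(\tau)=\sum_t\phi(t,\tau)$ generated by transfers, with $x_u\le p_u$ and $y_u\le q_u$. It changes the profile into $\rho_u'=\rho_u-x_u+\gamma y_u$. Its \emph{volume} is $x_u(\cT)=y_u(\cT)$. A plan of maximum volume is called \emph{full}. These are the plans that minimize the purchases of the owner, which is the priority adopted in \cite{ZCV24}. Members without a battery have $x_u=y_u=0$.

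A \emph{local rule} selects a plan, possibly at random, from $\rho_u$, $\eta$ and the prices alone.

\subsection{Community level aggregation}
Once the plans are fixed, the manager receives
\[
L=\gamma\sum_{u\in\cU}(q_u-y_u),\qquad R=\sum_{u\in\cU}(p_u-x_u),\qquad \overline E=\sum_{u\in\cU_s}(p_u-x_u),
\]
and faces the problem solved in \cite{ZCV24}.

\begin{problem}\label{pb:manager}
Over the schedules $(E^c,E^d)$ of one battery with charging bound $\overline E$, minimize
\[
\hat J=\sum_{t\in\cT}\big(c^pL(t)-c^sG(t)-k\min\{L(t),G(t)\}\big),\qquad G=R-E^c+E^d .
\]
\end{problem}

The \emph{two-stage saving} is $V=J^0-\min\hat J$. The \emph{guarantee} of a local rule is the infimum of $\mathbb E[V]/V^*$ over all horizons and all communities with $V^*>0$, when every battery owner applies the rule. Its \emph{loss} is one minus its guarantee.

\begin{problem}\label{pb:rule}
Find the supremum $\cG^*$ of the guarantees of local rules, and a rule that attains it.
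\end{problem}

\section{Optimal Load Balancing}\label{sec:main}
We begin by separating the members through prices. For $\lambda\in[0,k]^T$, let
\[
\sigma(t)=\max\Big\{\lambda(t),\ \max_{\tau>t}\gamma(\lambda(\tau)-\alpha)\Big\},\qquad \nu(t)=\gamma(k-\lambda(t))
\]
be the prices of surplus and deficit units. For $t<\tau$, they satisfy
\begin{equation}\label{eq:prices}
0\le\sigma\le k,\quad 0\le\nu\le\gamma k,\quad \sigma(t)+\nu(\tau)\ge a,\quad \sigma(t)\ge\gamma[\sigma(\tau)-\alpha]^+ .
\end{equation}
For the last inequality, observe that either $\sigma(\tau)=\lambda(\tau)$ or $\sigma(\tau)\le\sigma(t)$. The \emph{value} of a plan of $u\in\cU_s$ is
\[
v_u(\lambda)=\sum_{t\in\cT}\big(bx_u+\sigma(p_u-x_u)+\nu(q_u-y_u)\big).
\]
For $u\notin\cU_s$, set $v_u(\lambda)=\sum_t(\lambda p_u+\nu q_u)$.

\begin{proposition}\label{prop:dual}
For any plans, $V=\min_{\lambda\in[0,k]^T}\sum_u v_u(\lambda)$. Moreover, $V^*$ is the maximum of $V$ over all choices of plans.
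\end{proposition}
\begin{proof}
Since $E^d(\cT)=\gamma E^c(\cT)$, we have
\[
J^0-\hat J=b\sum_u x_u(\cT)+\min_\lambda\sum_t\big(\lambda G+(k-\lambda)L-\alpha E^d\big).
\]
The last sum is affine in $\lambda$ and in the schedule, and both range over polytopes. Hence the maximum over schedules can be exchanged with the minimum over $\lambda$. For fixed $\lambda$, a unit transfer from $t$ to $\tau$ earns $\gamma(\lambda(\tau)-\alpha)-\lambda(t)$. The maximum of the sum is therefore $\sum_t(\lambda R+(k-\lambda)L+(\sigma-\lambda)\overline E)$, which proves the first claim.

Now take any feasible individual schedules. Split each discharge into $\gamma y_u=\min\{e^d_u,\gamma q_u\}$ and a remainder, and split the transfers accordingly. The first parts are plans. The remainders add up to a feasible schedule of Problem~\ref{pb:manager} with $L=M^-$ and $G=M^+$. Thus $V^*\le\max V$.

Conversely, take plans and a schedule of Problem~\ref{pb:manager}. Divide each of its transfers among the batteries in proportion to $p_u-x_u$ at the charging time, and add the result to the plans. These individual schedules are feasible. They give $M^+=G-N$ and $M^-=L-N$, where $N\ge0$ is the energy netted at the meters. Hence
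\begin{equation}\label{eq:net}
J=\hat J-(c^p-c^s-k)N(\cT)\le\hat J,
\end{equation}
and $V\le V^*$.
\end{proof}

By Proposition~\ref{prop:dual}, a rule has guarantee at least $1-\eps$ if, for every profile, its plan satisfies
\begin{equation}\label{eq:goal}
v(\lambda)\ge(1-\eps)\,\widetilde v(\lambda)\quad\text{for every $\lambda$ and every competing plan.}
\end{equation}
Indeed, choose the $\lambda$ that attains $V$, let the competing plans attain $V^*$, and sum over the members. We may therefore study one nonzero profile at a time. The next lemma is the form that the matching skeleton \cite{GKK12} takes on a time line.

\begin{lemma}\label{lem:blocks}
The horizon splits into consecutive intervals $B$, called blocks, with the following properties. The ratio $p(B)/q(B)\in[0,\infty]$ increases strictly from each block to the next, and $p(I)q(B)\ge q(I)p(B)$ for every initial segment $I$ of $B$.
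\end{lemma}
\begin{proof}
Among the initial segments of $\cT$ with $p(I)+q(I)>0$, take the longest one that minimizes $p(I)/q(I)$. The rest of the horizon is empty or starts with a nonzero period, so the step can be repeated. Minimality gives the inequality. If the next block had no larger ratio, the union of the two would be a longer minimizer.
\end{proof}

For a block $B$, write $P=p(B)$, $Q=q(B)$ and $f=\min\{P,Q\}/\max\{P,Q\}$. There are two types of blocks.
\begin{itemize}
\item In a \emph{deficit block}, $P\le Q$. Its deficit units are called \emph{long}, its surplus units are called \emph{short}, and we set $(\kappa,\kappa')=(\gamma k,k)$.
\item In a \emph{surplus block}, $P>Q$. Its surplus units are long, its deficit units are short, and we set $(\kappa,\kappa')=(k,\gamma k)$.
\end{itemize}
Long units have price at most $\kappa$, and short units have price at most $\kappa'$. Deficit blocks come first, with increasing $f$. Surplus blocks follow, with decreasing $f$. In particular, every transfer has at least one short end.

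For $0\le z\le f$, the \emph{proportional plan of level $z$} uses, in each period of the block, the fraction $z$ of the long units and the fraction $z/f$ of the short ones. It is zero if $f=0$. By Lemma~\ref{lem:blocks}, it has $y(I)\le x(I)$ on initial segments, so it is a plan.

We can now evaluate the priority given to the own load.

\begin{proposition}\label{prop:full}
\begin{enumerate}
\item[(i)] Any choice of full plans gives $V\ge bV^*/\max\{K,b+k\}$. This factor is the exact guarantee of a full rule that stores the earliest surplus first.
\item[(ii)] If $b\ge K$, every community has full plans with $V=V^*$. If $b<K$, there is a community in which all full plans give $V\le(b/K)V^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
We start with (ii). Plans are flows of a transportation problem, so augmenting paths turn any plan into a full one without decreasing any $x(t)$ or $y(t)$. Each unit of added volume changes $v(\lambda)$ by at least $b-K$. With Proposition~\ref{prop:dual}, this proves the first claim. For the second, take a battery owner with $\rho=(1,-\gamma)$ and a member without a battery with profile $-\rho$. The only full plan gives $V=b$, while leaving the battery idle gives $K$.

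For (i), let $Z_d$ and $Z_s$ be the amounts of short units in deficit and surplus blocks, and let $Z=Z_d+Z_s$. No plan has volume above $Z$, and the levels $z=f$ reach $Z$. So a full plan uses all short units, and each of its transfers has exactly one short end. The long units that it leaves are worth $U=v-bZ\ge0$, and all long units together are worth at most $U+\gamma kZ_d+kZ_s$. In $\widetilde v$, assign the gain $b$ of each transfer to a short end. Then
\begin{align*}
\widetilde v&\le U+(\gamma k+\max\{b,k\})Z_d+(k+\max\{b,\gamma k\})Z_s\\
&\le U+\max\{K,b+k\}Z,
\end{align*}
which gives \eqref{eq:goal} with the stated factor.

For tightness, the previous example gives the bound $b/K$. Next, take $\rho=(1,1,-\gamma)$ and a consumer with unit load at time $0$. Charging at time $0$ gives $V=b$, whereas charging at time $1$ gives $b+k$.
\end{proof}

\begin{remark}
In \cite{ZCV24}, the threshold $\alpha$ decides whether the manager should use storage. Proposition~\ref{prop:full} adds a second threshold, $b/(1+\gamma)$. For larger incentives, full balancing may exclude the optimum even if the plans are selected with complete information.
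\end{remark}

We now define the constants that govern Problem~\ref{pb:rule}. For $\kappa\in\{\gamma k,k\}$ and $\kappa'=K-\kappa$, let
\begin{equation}\label{eq:eps}
\eps(\kappa)=\max_{0\le f\le1}\ \min_{0\le z\le f}\ \max\left\{\frac{\delta(f-z)+\kappa(1-f)z}{bf+\kappa(1-f)},\ \frac{(K-b)z}{\kappa+\kappa'f}\right\},
\end{equation}
and put
\[
\lo=\eps(\gamma k),\qquad \hi=\max\{\eps(\gamma k),\eps(k)\}.
\]
The first ratio in \eqref{eq:eps} is the loss from balancing too little or at the wrong times. The second is the loss from balancing too much. The substitution $z=f\xi$, $\xi\in[0,1]$, shows that the inner minimum is continuous in $f$ and in the parameters.

Two more lemmas prepare the theorems. The first gives $\eps(\kappa)$ in closed form.

\begin{lemma}\label{lem:eps}
Let $f_0=1-\delta/\kappa$, $f_1=\sqrt\kappa/(\sqrt\kappa+\sqrt b)$, $f_2=\sqrt{1-a/\kappa'}$, and
\begin{align*}
\Phi_1(f)&=\frac{\kappa f(1-f)}{bf+\kappa(1-f)},\\
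\Phi_2(f)&=\frac{(K-b)\,\delta f}{(K-b)(bf+\kappa(1-f))+(\delta-\kappa(1-f))(\kappa+\kappa'f)},
\end{align*}
with $\Phi_2=0$ if $b\ge K$. Then $\eps(\kappa)$ is the larger of the maxima of $\Phi_1$ and $\Phi_2$ over $[f_0]^+\le f\le1$, and the maximum of $\Phi_i$ is attained at $\max\{f_0,f_i\}$. Moreover,
\begin{equation}\label{eq:order}
0<\gamma\hi\le\lo\le\hi\le\frac{\delta}{b+\delta}\le\frac12 .
\end{equation}
\end{lemma}
\begin{proof}
The inner minimum in \eqref{eq:eps} is at most $\eps\ge0$ if and only if some $z\in[0,f]$ satisfies
\begin{align}
\delta(f-z)+\kappa(1-f)z&\le\eps\,(bf+\kappa(1-f)),\label{eq:I}\\
(K-b)z&\le\eps\,(\kappa+\kappa'f).\label{eq:II}
\end{align}
For $f\ge f_0$, the left side of \eqref{eq:I} is nonincreasing in $z$. So a solution exists if and only if \eqref{eq:I} holds at $z=f$ and, when $b<K$, also at $z=\eps(\kappa+\kappa'f)/(K-b)$. These conditions read $\eps\ge\Phi_1(f)$ and $\eps\ge\Phi_2(f)$. For $f<f_0$, the choice $z=0$ works when $\eps\ge\delta f/(bf+\kappa(1-f))$. This bound increases with $f$ and equals $\Phi_1(f_0)$ at $f_0$.

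The maximizers follow from the convex expressions
\[
\frac1{\Phi_1}=\frac1f+\frac{b}{\kappa(1-f)},\qquad
\frac1{\Phi_2}=\text{const}+\frac{\kappa}{(K-b)\delta}\Big(\frac{\kappa'-a}{f}+\kappa'f\Big).
\]
Since $f_0<1$, we get $\eps(\kappa)>0$. For $\eps=\delta/(b+\delta)$, the choice $z=\eps f$ solves \eqref{eq:I}--\eqref{eq:II}. Finally, a solution for $\kappa=\gamma k$ with bound $\eps$ is also a solution for $\kappa=k$ with bound $\eps/\gamma$. This proves \eqref{eq:order}.
\end{proof}

The second lemma reduces \eqref{eq:goal} to conditions on the levels. Given $\eps\in(0,1)$, we write from now on
\[
\omega=1-\eps b/\delta,\qquad\text{so that}\qquad \delta\omega=(1-\eps)b-a .
\]

\begin{lemma}\label{lem:cert}
Consider a plan that is proportional on every block. Suppose that $z$ is nondecreasing in $f$ among blocks of the same type, and that $\zeta f\le z\le\zeta$ in all blocks for a common number $\zeta$. If every block satisfies
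\begin{align}
\kappa[z-\eps]^++\kappa'[z-\eps f]^+&\le bz,\label{eq:A}\\
\kappa(1-f)[z-\eps]^+&\le\delta(z-\omega f),\label{eq:B}
\end{align}
then \eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
Let $w(t)$ be the fraction of the units of period $t$ used by the plan. For any plan, proportional or not, expanding the two values gives
\begin{equation}\label{eq:account}
\begin{aligned}
v-(1-\eps)\widetilde v={}&b\,x(\cT)-\sum_t(w-\eps)\big(\sigma(p-\widetilde x)+\nu(q-\widetilde y)\big)\\
&-\sum_{t<\tau}\widetilde\phi(t,\tau)\,C(t,\tau),
\end{aligned}
\end{equation}
where, by \eqref{eq:prices},
\begin{equation}\label{eq:C}
\begin{aligned}
C(t,\tau)&=(1-\eps)b-(1-w(t))\sigma(t)-(1-w(\tau))\nu(\tau)\\
&\le\delta\omega+a\max\{w(t),w(\tau)\}.
\end{aligned}
\end{equation}
Thus a unit left unused by the competitor costs $w-\eps$ times its price, and a unit transfer of the competitor costs $C$. We must pay these costs from the budget $b\,x(\cT)$.

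Give each long unit of block $B$ the weight $W^l_B=\kappa[z-\eps]^+$. If $f>0$, give each short unit the weight $W^s_B=(bz-W^l_B)/f$. The weights add up to the budget. By \eqref{eq:A} and \eqref{eq:B},
\begin{equation}\label{eq:W}
W^s_B\ge\kappa'[z/f-\eps]^+,\qquad W^s_B+W^l_B\ge\delta\omega+az/f .
\end{equation}
Hence every unused unit is paid by its own weight. It remains to pay each transfer with the weights of its two ends.

Suppose that the ends lie in blocks of the same type, the short one in $B$ and the long one in $B'$. The order of the blocks gives $f_{B'}\ge f_B$, so $W^l_{B'}\ge W^l_B$. Also $z_{B'}\le\zeta\le z_B/f_B$. By \eqref{eq:C} and \eqref{eq:W}, $C\le W^s_B+W^l_{B'}$.

Otherwise, the transfer goes from a deficit block $B$ to a surplus block $B'$, and both ends are short. Then $W^s_{B'}\ge\gamma k[\zeta-\eps]^+\ge W^l_B$ and $W^s_B\ge k[\zeta-\eps]^+\ge W^l_{B'}$. Therefore
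\[
W^s_B+W^s_{B'}\ge\max\{W^s_B+W^l_B,\ W^s_{B'}+W^l_{B'}\}\ge C.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
Every local rule, deterministic or randomized, has guarantee at most $1-\lo$. If $k\le\alpha$, it has guarantee at most $1-\hi$.
\end{theorem}
\begin{proof}
Fix integers $1\le m\le n$ and let $f=m/n$. We place the same prosumer in two communities, whose other members have no battery. The rule cannot tell them apart. Let $nz$ be the expected volume of its plan. For both profiles used below, $0\le z\le f$.

First let $\kappa=\gamma k$. The prosumer has $p(0)=m$, $\rho(1)=0$, and $q(t)=1$ for $t=2,\dots,n+1$. Let $H$ consist of the $n-m$ deficit periods with the largest $\mathbb E[y(t)]$. Then $\mathbb E[y(H)]\ge(1-f)nz$.

In the first community, a producer generates $\gamma$ in each period of $H$, and a consumer has load $\gamma m$ at time $1$. Covering the deficits outside $H$ shows that $V^*\ge n(bf+\kappa(1-f))$. Take $\lambda=0$ on $H\cup\{0\}$ and $\lambda=k$ elsewhere. The other members have value zero, and $\sigma(0)=a$. By Proposition~\ref{prop:dual},
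\begin{equation}\label{eq:first}
\mathbb E[V]\le n\big(bz+a(f-z)+\kappa(1-f)(1-z)\big).
\end{equation}
So the loss is at least the first ratio in \eqref{eq:eps}.

In the second community, the only other member has profile $-\rho$. Leaving the battery idle shows that $V^*\ge n(\kappa+\kappa'f)$. Take $\lambda=k$ where $\rho>0$ and $\lambda=0$ elsewhere. Then $\mathbb E[V]\le n(\kappa+\kappa'f-(K-b)z)$. If $b<K$, the loss is thus at least the second ratio in \eqref{eq:eps}. If $b\ge K$, that ratio is not positive. Since rational values of $f$ are dense, the loss is at least $\eps(\gamma k)$.

Now let $k\le\alpha$ and $\kappa=k$, so that $a=0$ and $\sigma=\lambda$. The prosumer has $p(t)=1$ for $t=0,\dots,n-1$, and $q(n)=m$. Let $H$ consist of the $n-m$ surplus periods with the largest $\mathbb E[x(t)]$. In the first community, a consumer has unit load in each period of $H$. Again $V^*\ge n(bf+\kappa(1-f))$. Taking $\lambda=k$ on $H\cup\{n\}$ and $\lambda=0$ elsewhere gives \eqref{eq:first}. The second community is built and bounded as before. Hence the loss is also at least $\eps(k)$.
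\end{proof}

The \emph{proportional rule} with parameter $\eps$ applies to each block the level
\begin{equation}\label{eq:level}
z(f)=\begin{cases}
\omega f&\text{if }\omega f\le\eps,\\[2pt]
\min\Big\{f,\ \omega,\ \dfrac{\eps(\kappa+\kappa'f)}{K-b}\Big\}&\text{otherwise,}
\end{cases}
\end{equation}
where the third entry is omitted if $b\ge K$.

\begin{theorem}\label{th:prop}
The proportional rule with $\eps=\hi$ has guarantee at least $1-\hi$.
\end{theorem}
\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:cert} with $\zeta=\omega$. For blocks of a given type, we only use $\eps(\kappa)\le\eps\le\delta/(b+\delta)$. These bounds give
\begin{equation}\label{eq:facts}
\eps\le\omega<1,\qquad (K-b)\omega\le\eps K,\qquad \omega f_0\le\eps .
\end{equation}
Indeed, the second inequality is $\eps\ge\Phi_2(1)$ when $b<K$, and the third is $\eps\ge\Phi_1(f_0)$ when $f_0>0$. They are trivial otherwise.

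By \eqref{eq:facts} and $\kappa+\kappa'f\ge Kf$, each entry of the minimum in \eqref{eq:level} is at least $\omega f$. Hence $z(f)$ is nondecreasing, and $\omega f\le z(f)\le\min\{f,\omega\}$.

If $\omega f\le\eps$, both sides of \eqref{eq:B} vanish. Condition \eqref{eq:A} follows from $\kappa'(\omega-\eps)\le K(\omega-\eps)\le b\omega$.

If $\omega f>\eps$, then $z>\eps$ and $f>f_0$. Condition \eqref{eq:A} becomes \eqref{eq:II}, which holds by construction. Condition \eqref{eq:B} becomes \eqref{eq:I}, and we check it at each entry of the minimum. At the first and third entries, it reads $\eps\ge\Phi_1(f)$ and $\eps\ge\Phi_2(f)$, which hold by Lemma~\ref{lem:eps}. At $z=\omega$, it reads $(1-f)\kappa(\omega-\eps)\le(1-f)\delta\omega$, which follows from $\omega f_0\le\eps$.
\end{proof}

\begin{remark}\label{rem:full}
If prosumers insist on full plans, they can use the levels $z=f$, which do not depend on prices. This rule guarantees at least
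\[
1-\eps=\min\big\{b/K,\ 1-k/(\sqrt b+\sqrt k)^2\big\}.
\]
To see this, apply Lemma~\ref{lem:cert} with $\zeta=1$. The left side of \eqref{eq:A} is at most $K(1-\eps)f\le bf$. Condition \eqref{eq:B} follows from $\Phi_1(f)\le\kappa/(\sqrt b+\sqrt\kappa)^2\le\eps$.
\end{remark}

For $k>\alpha$, Theorems~\ref{th:upper} and~\ref{th:prop} may leave a gap. In this case early surplus is safer to leave unused than late surplus, because the manager can still move it forward. We exploit this in the surplus blocks.

Consider a surplus block with $Q>0$, and let $\theta=(P-Q)/Q$. Scan its deficits in chronological order, and cover each one from the most recent unused surplus of the block. This is possible by Lemma~\ref{lem:blocks}. Call the resulting transfers \emph{late}, and let $x^L$ be their charging profile. By construction,
\begin{equation}\label{eq:lifo}
x^L(t)<p(t)\ \Longrightarrow\ \text{no late transfer $(t',\tau)$ has } t'<t<\tau .
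\end{equation}

Let $\eps=\lo$, choose $\mu\in[\omega,1]$, and define
\[
\beta_0=\mu-\eps\ge0,\qquad \beta(\theta)=[\beta_0-\eps\theta]^+,\qquad \Gamma(\theta)=\max\{\alpha\beta(\theta),\ k\beta(\theta)-a\beta_0\}.
\]
The \emph{late rule} uses \eqref{eq:level} on deficit blocks and the zero plan on a block with $Q=0$. On the other surplus blocks it sets
\begin{equation}\label{eq:late}
y=\mu q,\qquad x=\min\{\eps,\ \mu Q/P\}\,p+\beta(\theta)\,x^L .
\end{equation}
This is the sum of a proportional plan, which covers the fraction $\mu-\beta(\theta)$ of each deficit, and of $\beta(\theta)$ times the late transfers. Since $x\le\mu p$, it is a plan.

\begin{theorem}\label{th:late}
Let $k>\alpha$ and $\eps=\lo$. Suppose that $\mu\in[\omega,1]$ satisfies
\begin{equation}\label{eq:cond}
(K-b)\mu\le\eps K,\qquad \max_{0\le\theta\le1}\theta\,\Gamma(\theta)\le\delta(\mu-\omega).
\end{equation}
Then the late rule has guarantee at least $1-\lo$.
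\end{theorem}
\begin{proof}
Put $D=\delta(\mu-\omega)$. We show that \eqref{eq:account} is nonnegative.

\emph{Step 1: deficit blocks.} Give their units the weights of Lemma~\ref{lem:cert}. By the proof of Theorem~\ref{th:prop}, these blocks satisfy the hypotheses of that lemma with $\zeta=\omega$. So the weights pay for their unused units and for the transfers among them.

Consider a transfer from a deficit block $B$ to a surplus block. By \eqref{eq:C}, \eqref{eq:W} and $z\le\omega\le z/f$,
\[
C-W^s_B\le W^l_B+a[\mu-z/f]^+\le\gamma k(\omega-\eps)+a(\mu-\omega)\le\gamma k\beta_0 .
\]
An unused deficit unit of a surplus block also costs at most $\gamma k\beta_0$.

\emph{Step 2: surplus blocks.} A block with $Q=0$ comes last, carries no transfer and has no positive cost, so it can be dropped. From now on, sums run over the other surplus blocks, and $\theta$, $\beta$ refer to the block of the current period. Let $\hat y$ be the part of $\widetilde y$ supplied from these blocks.

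The remaining budget is $b\mu$ per deficit unit. By Step 1 and \eqref{eq:cond}, each of the $q-\hat y$ units leaves at least $b\mu-\gamma k\beta_0\ge k\beta_0$. In \eqref{eq:account}, the coefficient of $\sigma(t)$ is
\[
\eps p-x+(1-\eps)\widetilde x\ \ge\ (1-\mu)\widetilde x+\beta_0\widetilde x-\beta x^L .
\]
Attach the term $(1-\mu)\sigma\widetilde x$ to the transfers. Each of the $\hat y$ units then leaves
\[
b\mu-(1-\eps)b+(1-\mu)(\sigma(t)+\nu(\tau))\ge D .
\]
Let $g=[\widetilde x-x^L]^+$ and $h=[x^L-\widetilde x]^+$. Since $\beta\le\beta_0$, we obtain
\begin{equation}\label{eq:step2}
v-(1-\eps)\widetilde v\ge\sum_t\big(k\beta_0(q-\hat y)+D\hat y+\beta_0\sigma g-\beta\sigma h\big).
\end{equation}

\emph{Step 3: redistribution within blocks.} Define $\psi(\theta)=\min\{k\eps,D/\theta\}$ if $\theta\le1$ and $\beta(\theta)>0$, and $\psi(\theta)=0$ otherwise. This function is nonincreasing, and
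\begin{equation}\label{eq:psi}
\theta\psi\le D,\qquad k\beta_0-\theta\psi\ge k\beta,\qquad \Gamma\le D+(1-\theta)\psi .
\end{equation}
The first two inequalities follow from the definition. For the third, note that $\Gamma=0$ when $\beta=0$, and that $\Gamma(\theta)\le\Gamma(1)\le D$ when $\theta>1$. In the remaining range, if $\psi=D/\theta$, the claim is \eqref{eq:cond}. If $\psi=k\eps$, it follows from $\Gamma(1)\le D$, because $\Gamma$ has Lipschitz constant $k\eps$.

In each block, $g(B)\le p(B)-x^L(B)=\theta Q$. Hence $\sum_t\psi\,(g-\theta q)\le0$. Adding this sum to the right side of \eqref{eq:step2} and using \eqref{eq:psi} gives
\begin{equation}\label{eq:step3}
v-(1-\eps)\widetilde v\ge\sum_t\big(k\beta(q-\hat y)+(D-\theta\psi)\hat y+(\beta_0\sigma+\psi)g-\beta\sigma h\big).
\end{equation}
The first three terms are nonnegative. We show that they pay for the fourth.

\emph{Step 4: alternating paths.} Build a flow on the periods of the surplus blocks. It consists of the competing transfers among these periods, directed forward in time, and of the late transfers, directed backward. Deficit periods are sources of size $q-\hat y$. Surplus periods are sources of size $g$ or sinks of size $h$. Decompose the flow into cycles and source-to-sink paths.

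Late transfers stay within a block, so $\theta$ never decreases along a path. Consider a path from $t$ to $t'$, with block parameters $\theta\le\theta'$. Per unit of flow, it must pay $\beta(\theta')\sigma(t')$.

If $t$ is a deficit period, the first term of \eqref{eq:step3} supplies $k\beta(\theta)\ge\beta(\theta')\sigma(t')$.

If $t$ is a surplus period, then $x^L(t)<\widetilde x(t)\le p(t)$. By \eqref{eq:lifo}, the path never reaches a time before $t$. A source is not a sink, so $t'>t$. By \eqref{eq:prices},
\[
\beta(\theta')\sigma(t')-\beta_0\sigma(t)\le\max_{0\le\xi\le k}\big(\beta(\theta')\xi-\beta_0\gamma[\xi-\alpha]^+\big)=\Gamma(\theta').
\]
Besides $\beta_0\sigma(t)$, the third term supplies $\psi(\theta)\ge\psi(\theta')$. The last deficit period of the path lies in the block of $t'$, and the path enters it through a competing transfer. That flow is counted in $\hat y$, so the second term supplies $D-\theta'\psi(\theta')$. By \eqref{eq:psi}, these two amounts cover $\Gamma(\theta')$.

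Different paths use different portions of the flow, so no amount is spent twice. Hence \eqref{eq:step3} is nonnegative, and \eqref{eq:goal} holds.
\end{proof}

Maximizing the two quadratics in $\theta$ shows that the second part of \eqref{eq:cond} is implied by
\begin{equation}\label{eq:simple}
\max\big\{\alpha,\ (k-a)^2/k\big\}\,\frac{(\mu-\eps)^2}{4\eps}\le\delta(\mu-\omega).
\end{equation}

\begin{corollary}\label{cor:main}
Under \eqref{eq:ass}, the value of Problem~\ref{pb:rule} satisfies $1-\hi\le\cG^*\le1-\lo$, with $\hi\le\min\{1/2,\ \lo/\eta^2\}$. Moreover:
\begin{enumerate}
\item[(i)] If $k\le\alpha$, then $\cG^*=1-\hi$ and the proportional rule is optimal.
\item[(ii)] If $k>\alpha$ and some $\mu\in[\omega,1]$ satisfies \eqref{eq:cond} with $\eps=\lo$, then $\cG^*=1-\lo$ and the late rule is optimal.
\item[(iii)] For fixed prices with $0<k<c^p-c^s$, case (ii) applies to all $\eta$ sufficiently close to $1$.
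\end{enumerate}
\end{corollary}
\begin{proof}
Everything except (iii) follows from \eqref{eq:order} and Theorems~\ref{th:upper}--\ref{th:late}. For (iii), all the constants are continuous up to $\gamma=1$. There, $\alpha=0$ and $a=k$, and Lemma~\ref{lem:eps} still applies. In particular, $\eps>0$ and $\omega<1$. If $b<K$, then $\Phi_2$ is strictly decreasing on $[f_0,1]$. Thus $\eps>\Phi_2(1)$, that is, $(K-b)\omega<\eps K$. This inequality is trivial if $b\ge K$.

So, at $\gamma=1$, we can fix $\mu\in(\omega,1)$ with $(K-b)\mu<\eps K$. For this $\mu$, inequality \eqref{eq:simple} is strict because its left side is zero. These strict inequalities, together with $k>\alpha$ and $\gamma c^p>c^s$, persist for $\gamma$ near $1$.
\end{proof}

\begin{remark}
We measured the second stage by $\hat J$, as in \cite{ZCV24}. Corollary~\ref{cor:main} also holds for the metered bill $J$, if the manager applies the explicit schedule of \cite{ZCV24}. That schedule is idle for $k\le\alpha$. Otherwise, it charges only when $R>L$ and discharges as early as possible when $L>R$. The guarantees carry over by \eqref{eq:net}. In the communities of Theorem~\ref{th:upper}, the schedule is idle or discharges only at time $1$, when the prosumer has no deficit. Hence $J=\hat J$ there.
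\end{remark}

\section{Numerical Results}\label{sec:num}
We use the data of \cite{ZCV24}: $\eta=0.9$, $c^p=0.35$, $c^s=0.18$ and $k=0.12$, with prices in \euro/kWh. They give $\alpha\approx0.0422$, $b=0.1035$, $a=0.063$, $\delta=0.0405$ and $K=0.2172$. All figures below are evaluations of the formulas of Section~\ref{sec:main}.

\subsection{Worst-case guarantees}
Lemma~\ref{lem:eps} gives $\hi\approx0.2460$ and $\lo\approx0.2369$. With $\eps=\lo$, we have $\omega\approx0.3946$. Take $\mu=0.45$. Then $(K-b)\mu\approx0.05117$ is below $\eps K\approx0.05145$, and the two sides of \eqref{eq:simple} are about $0.00202$ and $0.00224$. Hence the late rule is optimal and $\cG^*\approx0.763$. By contrast, no selection of full plans can guarantee more than $b/K\approx0.477$.

Table~\ref{tab} repeats the computation for other incentives. In each row, the rule of Remark~\ref{rem:full} is a best full local rule, since it meets the bound of Proposition~\ref{prop:full}(ii) or that of Theorem~\ref{th:upper}. The first row falls under Corollary~\ref{cor:main}(i), and the last under Corollary~\ref{cor:main}(ii) with $\mu=0.18$. For $k=0.08$, we only have the general bounds.

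\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & Earliest first & Best full local rule & $1-\hi$ & $\cG^*$\\ \hline
0.04 & 0.721 & 0.853 & 0.853 & 0.853\\ \hline
0.08 & 0.564 & 0.715 & 0.781 & 0.781 to 0.794\\ \hline
0.12 & 0.463 & 0.477 & 0.754 & 0.763\\ \hline
0.15 & 0.381 & 0.381 & 0.867 & 0.867\\ \hline
\end{tabular}
\vspace{6pt}
\caption{Guaranteed fraction of the centralized saving}\label{tab}
\end{table}

\subsection{One prosumer in two communities}
Let $k=0.12$ and $\rho=(100,0,-81)$~kWh. This profile is a single block with $f=1$. The full plan stores $100$~kWh, while the late rule stores about $39.5$~kWh.

Suppose first that the only other member consumes $81$~kWh in the middle period. The full plan is then optimal and saves \euro10.35. The late rule saves \euro7.90, that is, 76.3\% of the optimum.

Suppose instead that the other member has profile $-\rho$ and no battery. The optimum leaves the battery idle and saves \euro21.72. The full plan saves \euro10.35, that is, 47.7\%. The late rule saves \euro17.23, that is, 79.3\%. Partial balancing thus gives up \euro2.45 in the first community and recovers \euro6.88 in the second.

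\section{Conclusions}\label{sec:concl}
We studied the load balancing stage that precedes the optimal storage schedule of \cite{ZCV24}, for unlimited batteries of equal efficiency and constant prices satisfying \eqref{eq:ass}. With the prices and efficiency of that paper, giving full priority to the own load can waste more than half of the attainable saving. An explicit partial balancing rule limits the loss to 23.7\%, with no additional communication and no change in the task of the manager, and no local rule has a better guarantee. In general, the optimal guarantee is determined for $k\le\alpha$ and under condition \eqref{eq:cond}. In the remaining cases its exact value is open, and the optimal loss lies between $\eta^2\hi$ and $\hi$. Other open questions concern batteries of finite capacity, and the gain obtained when prosumers learn the aggregated profiles before choosing their plans.

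\end{document}
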